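# Exact convergence of low-complexity distributed total least squares estimation with a fixed step size and diagonal loading

Claude

*Autonomous unpublished manuscript*

***Abstract*—Total least squares (TLS) estimation over an ad hoc network can be performed with the IPI-D-TLS algorithm of Bertrand and Moonen, where each node computes one inverse power iteration and broadcasts one vector per iteration. Its known convergence theorem gives no rate. It requires vanishing step sizes, and it assumes that the local matrices remain positive definite and keep an eigenvalue gap during the run. We remove these assumptions by changing only the initialization. Let the TLS problem be generic with a unique solution, and let the network be fixed and connected. We prove that every node converges to the exact solution for any fixed step size, provided that the nodes start from a common admissible vector and that the local matrices receive a sufficiently large diagonal loading. The zero regressor is always an admissible start, and the required loading is polynomial in the problem parameters. For almost all data and all sufficiently large loadings, the convergence is linear. We also obtain a rate for general small step sizes, under the original assumptions on the local matrices and an alignment condition.**

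***Index Terms*—Distributed estimation, wireless sensor networks, total least squares, inverse power iteration, averaging**

## I. Introduction

We study an overdetermined system $Uw\approx d$ with noise in both $U$ and $d$, whose equations are spread over the nodes of a sensor network. Its total least squares (TLS) solution is determined by the minor eigenvector of $[U\,|\,d]^T[U\,|\,d]$, i.e., the eigenvector of the smallest eigenvalue [3]. Each node must find this vector by communicating with its neighbors only.

In [2], Bertrand and Moonen solved this problem by dual subgradient ascent, with an eigenvalue decomposition at each node in each iteration. In [1], they replaced the decomposition by a single inverse power iteration (IPI). The main theorem of [1] states that the resulting IPI-D-TLS algorithm converges under four assumptions. Two of these concern the step sizes and exclude a fixed step. The other two concern the matrices generated by the algorithm, and come with no test that can be applied beforehand. For a fixed step size, [1] anticipates convergence to a neighborhood of the solution, and it leaves degenerate local eigenvalues for further investigation.

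Later work has mainly produced other algorithms, for TLS [4], [5] and for the equivalent problem of decentralized principal component analysis. DeEPCA [6] converges linearly and the method of [7] has an accelerated rate, but both use several gossip rounds per iteration. FAST-PCA [8] converges linearly with one round, in which two vectors are exchanged. Riemannian EXTRA [9] exchanges one vector, with a sublinear guarantee of stationarity. We know of no later result that removes the assumptions of [1] for IPI-D-TLS.

In this paper, we leave the recursion of [1] unchanged. We start all nodes from one vector that is not orthogonal to the solution eigenvector, and add a large multiple of the identity to their initial matrices. We prove exact convergence with a fixed step size, without any assumption on the run. For almost all data and sufficiently large loading, the convergence is linear. To our knowledge, this is the first global, exact and linear guarantee for this problem with one broadcast vector per iteration. We do not claim a better dependence on the condition number than in [6], [7].

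The proof in [1] shows that each node follows its local minor eigenvector. In our regime this can be false. Instead, the nodes oscillate around a centralized inverse power iteration. At some nodes the oscillation may be negatively damped, but the multiplier update adjusts the damping, and the two effects cancel in a suitably weighted norm.

The tools are classical. A cancellation of this type underlies Lyapunov designs in adaptive control [10]. We also use the modified energy of the symplectic Euler method [11], first-order averaging [12], and the integral equation method for stable manifolds [13]. Diagonal loading was already suggested in [1, Section IV-C] to restore positive definiteness.

Section II recalls the problem and the algorithm. Section III states and discusses the results, and Section IV proves the main theorem. Section V concludes the paper.

## II. Distributed TLS with inverse power iterations (IPI-D-TLS)

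Consider a fixed, connected, undirected network of $K\ge2$ nodes, where $\mathcal N_k$ is the set of neighbors of node $k$. Let $L$ be the graph Laplacian, $\ell$ its largest eigenvalue, and $\chi$ the ratio of $\ell$ to its smallest nonzero eigenvalue.

Node $k$ holds $R_k=[U_k\,|\,d_k]^T[U_k\,|\,d_k]$, of size $N=P+1$, where $P$ is the dimension of $w$. The average $\bar R=\frac1K\sum_kR_k$ has eigenvalues $0\le\lambda_1\le\dots\le\lambda_N$ and unit minor eigenvector $x^*$. As in [1], we assume throughout that
$$\gamma=\lambda_2-\lambda_1>0,\qquad e_N^Tx^*\ne0,$$
where $e_N$ is the last coordinate vector. We write $\kappa=\lambda_N/\gamma$. The TLS solution is $w^*=w(x^*)$, where
$$w(x)=-\frac{[\,I_P\,|\,0\,]\,x}{e_N^Tx}.\tag{1}$$

Table I describes the algorithm. For $\nu=0$, it is [1, Table II] up to a shift of the iteration index.

**TABLE I. The IPI-D-TLS algorithm with diagonal loading $\nu\ge0$.**

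1. Each node sets $A_k^{(0)}=R_k+\nu I$ and chooses a unit vector $x_k^{(0)}$. Set $i\leftarrow0$.
2. Each node computes and broadcasts
$$x_k^{(i+1)}=\frac{(A_k^{(i)})^{-1}x_k^{(i)}}{\|(A_k^{(i)})^{-1}x_k^{(i)}\|}.\tag{2}$$
3. With step size $\mu_i>0$, each node updates
$$A_k^{(i+1)}=A_k^{(i)}+\mu_i\sum_{l\in\mathcal N_k}\Big(x_k^{(i+1)}x_k^{(i+1)T}-x_l^{(i+1)}x_l^{(i+1)T}\Big).\tag{3}$$
4. Each node outputs $w_k^{(i+1)}=w(x_k^{(i+1)})$. Set $i\leftarrow i+1$ and return to step 2.

The inverse in (2) is maintained by rank-one updates, at a cost of $O(|\mathcal N_k|N^2)$ operations per iteration [1]. The loading does not affect this cost.

## III. Convergence properties of the IPI-D-TLS algorithm

Theorem IV.1 of [1] states that $w_k^{(i)}\to w^*$ under the following assumptions.

**Assumption 1:** $\sum_i\mu_i=\infty$.

**Assumption 2:** $\sum_i\mu_i^2<\infty$.

**Assumption 3:** From some iteration on, the two smallest eigenvalues of every $A_k^{(i)}$ differ by at least $\kappa_1>0$.

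**Assumption 4:** $A_k^{(i)}\succeq\xi_1I$ for all $k$ and $i$, with $\xi_1>0$.

Our main theorem uses none of Assumptions 2–4. Let $v^{(0)}$ be a unit vector not orthogonal to $x^*$, and choose the sign of $x^*$ such that $c_0=x^{*T}v^{(0)}>0$. We compare the nodes with the centralized iteration
$$v^{(i+1)}=\frac{(\bar R+\nu I)^{-1}v^{(i)}}{\|(\bar R+\nu I)^{-1}v^{(i)}\|},\tag{4}$$
which converges to $x^*$. Define
$$\rho^2=\lambda_N^2+\chi\sum_k\|R_k-\bar R\|_F^2,\qquad\Lambda=30\,\kappa^{1/4}c_0^{-4}\rho.\tag{5}$$

**Theorem III.1.** *There is an absolute constant $C_0$ with the following property. Let $x_k^{(0)}=v^{(0)}$ for all $k$, let $\mu_i=\mu>0$ be any fixed step size, and put $\tau=\mu\ell$.*

*(a) If*
$$\nu\ge C_0\Big(\frac\Lambda\gamma\Big)^2\Big(K\tau+\frac{\chi\Lambda^2}{\tau}\Big),\tag{6}$$
*then all $A_k^{(i)}$ are positive definite, and*
$$\sup_i\sum_k\|x_k^{(i)}-v^{(i)}\|^2\le\frac{2\Lambda^2}{\tau\nu},\qquad\sum_{i=0}^\infty\sum_k\|x_k^{(i)}-v^{(i)}\|^2\le\frac{2\Lambda^2}{\tau\gamma}.\tag{7}$$
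*In particular, $w_k^{(i)}\to w^*$ at every node.*

*(b) Fix the network, $\bar R$ and $v^{(0)}$. For Lebesgue-almost every tuple of symmetric matrices $(R_1,\dots,R_K)$ with average $\bar R$, and every $\mu>0$, there are $\nu_1,C,\sigma>0$ such that*
$$\|x_k^{(i)}-x^*\|\le Ce^{-\sigma i/\nu}\qquad\text{for all }k,\ i\text{ and }\nu\ge\nu_1.\tag{8}$$
*Hence $w_k^{(i)}\to w^*$ linearly.*

The second theorem stays in the setting of [1], with any loading and any step size sequence that is eventually small. It drops Assumption 2 and gives a rate.

**Theorem III.2.** *Let Assumptions 1, 3 and 4 hold, and let $0<\theta<\pi/2$. There is a $\bar\mu>0$, depending only on the data, the network, $\nu$, $\kappa_1$, $\xi_1$ and $\theta$, with the following property. Suppose that the gap bound and $\mu_i\le\bar\mu$ hold for $i\ge i_0$, and that each $x_k^{(i_0)}$ is within an angle $\theta$ of the minor eigenvector of $A_k^{(i_0)}$. Then, for some $C,\sigma>0$ and all $i\ge i_0$,*
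$$\sin\angle(x_k^{(i)},x^*)\le C\exp\Big(-\sigma\sum_{j=i_0}^{i-1}\mu_j\Big),\tag{9}$$
*and $w_k^{(i)}\to w^*$.*

Theorem III.1 is proved in Section IV, and Theorem III.2 in Appendix D. We first discuss their hypotheses.

### A. The initial vectors

The choice $v^{(0)}=e_N$, which corresponds to the zero regressor, is always admissible. It gives $c_0=(1+\|w^*\|^2)^{-1/2}$.

Some condition on the start is necessary, also in [1]. Take
$$R_k=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad x_k^{(0)}=\frac1{\sqrt2}\begin{bmatrix}1\\1\end{bmatrix}$$
at every node, with $\mu_i=1/(i+1)$. The state never changes and Assumptions 1–4 hold, yet $w_k^{(i)}=-1$ while $w^*=1$. The tracking statement [1, Theorem V.4] thus implicitly excludes certain starts. Whenever its conclusion holds and $\mu_i\to0$, the angle condition of Theorem III.2 is met for large $i_0$.

### B. The loading

Condition (6) involves only the problem, the network and the step size. It does not involve the local eigenvalue gaps, which are initially zero at any node with fewer than $P$ equations. The condition is conservative, and we have not evaluated $C_0$. The price of the loading is speed, since (4) contracts by the factor $1-\gamma/(\nu+\lambda_2)$.

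### C. The exceptional set

Part (a) holds for all data. We do not prove a linear rate on the null set excluded in part (b), and the constants in (b) are not explicit.

**Remark I:** The null set can be avoided by randomization. Let the two ends of each link agree on an independent Gaussian symmetric matrix of arbitrarily small variance, which one end adds to its $R_k$ and the other subtracts. This preserves $\bar R$, and the proof uses only the symmetry of the individual $R_k$. By connectivity, the perturbed tuple has a density among the tuples with average $\bar R$. Part (b) then applies with probability one, for any original data.

## IV. Convergence proof

### A. Preliminaries

For a tuple $Y=(Y_k)_k$ of scalars, vectors or matrices, $\|Y\|$ denotes the Euclidean norm of all its entries. Matrices of size $K\times K$ act on the node index. Let $S=(L/\ell)^{1/2}$, so that $\|S\|=1$ and the pseudoinverse satisfies $\|S^\dagger\|=\sqrt\chi$.

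For tuples that sum to zero, define $\langle Y,Z\rangle_+=\langle S^\dagger Y,S^\dagger Z\rangle$. If $Y$ sums to zero and $Z$ is arbitrary, then
$$\|Y\|\le\|Y\|_+\le\sqrt\chi\,\|Y\|,\qquad\langle Y,S^2Z\rangle_+=\langle Y,Z\rangle,\qquad\|S^2Z\|_+\le\|Z\|.\tag{10}$$
Applying the same linear map at all nodes multiplies $\|\cdot\|_+$ by at most the norm of that map.

Dividing the $R_k$, $\nu$ and $\mu$ by $\Lambda$ leaves all $x_k^{(i)}$ unchanged. We therefore assume $\Lambda=1$, which gives $\gamma\le\lambda_N\le1/30$. Put
$$\alpha=\sqrt{\tau/\nu},\qquad\epsilon=1/\sqrt{\tau\nu},\qquad\delta=\sqrt K\,\alpha+\sqrt\chi\,\epsilon.\tag{11}$$
Then $\alpha\epsilon=\tau\epsilon^2=1/\nu$ and $\tau\epsilon=\alpha$. By (6), $\delta^2\le2\gamma^2/C_0$. We take $C_0$ large, so that $\delta/\gamma$ and $1/\nu$ are below any required absolute constant. In Subsections IV-A and IV-B and Appendices A and B, all constants $C$ and $O(\cdot)$ are absolute.

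We work in a frame that follows (4). Choose an orthogonal matrix $Q^{(0)}=[V^{(0)}\,|\,v^{(0)}]$. Obtain $Q^{(i+1)}$ from $Q^{(i)}$ by the plane rotation that takes $v^{(i)}$ to $v^{(i+1)}$. We usually omit the index $i$, and mark iteration $i+1$ by a superscript $+$.

By (3), the matrices $E_k=A_k-\bar R-\nu I$ sum to zero. Write
$$Q^T\bar RQ=\begin{bmatrix}\bar D&\bar b\\\bar b^T&\bar a\end{bmatrix},\qquad Q^TE_kQ=\begin{bmatrix}D_k&b_k\\b_k^T&a_k\end{bmatrix},\tag{12}$$
and define
$$\bar G=\bar D-\bar aI,\qquad G_k=D_k-a_kI,\qquad r=\|\bar b\|,\qquad h=\bar a-\lambda_1.$$
Let $M$ be the block-diagonal operator with blocks $\bar G+G_k$. The following lemma is proved in Appendix A.

**Lemma IV.1.** *The centralized iteration satisfies*
$$Q^+=Q\Big(I+\frac{\mathcal K}\nu\Big)+O\Big(\frac r{\nu^2}\Big),\qquad\mathcal K=\begin{bmatrix}0&-\bar b\\\bar b^T&0\end{bmatrix}.\tag{13}$$
*Moreover, $\bar G\succeq(\gamma-2h)I$ and $r_i\le\sin\angle(v^{(i)},x^*)\le c_0^{-1}e^{-\gamma i/(\nu+1)}$, and*
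$$\frac1\nu\sum_ir_i^2\le\lambda_N,\qquad\frac1\nu\sum_i(5h_i+2r_i)\le6+\frac12\log\kappa+8\log\frac1{c_0}.\tag{14}$$

We describe the state of the network by
$$p_k=V^Tx_k/\epsilon,\qquad q=S^\dagger b,\qquad u=(p,q),\qquad F=(D_k,a_k)_k,$$
and put $m^2=\|u\|^2+\|F\|_+^2$. The pair $u$ is the oscillating part of the state, and $F$ determines its damping. Define
$$\Phi u=(p',\,q+\alpha Sp')\ \text{ with }\ p'=p-\alpha Sq,\qquad f=S^\dagger(G_k\bar b)_k,$$
$$\Gamma(p)=S^2\big(p_kp_k^T,\,-\|p_k\|^2\big)_k,\qquad\mathcal C(q)=\big(b_k\bar b^T+\bar bb_k^T,\,-2b_k^T\bar b\big)_k\ \text{ with }\ b=Sq.$$
These definitions and (10) give
$$\langle F,\Gamma(p)\rangle_+=\sum_kp_k^TG_kp_k,\qquad\langle F,\mathcal C(q)\rangle_+=2\langle q,f\rangle,\qquad\|f\|\le\sqrt2\,r\|F\|_+.\tag{15}$$
Also, $\|\Gamma(p)\|_+\le C\|p\|^2$ and $\|\mathcal C(q)\|_+\le Cr\|q\|$. The next lemma is proved in Appendix B.

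**Lemma IV.2.** *Suppose that $m\le1$ and $v^Tx_k>0$ for all $k$. Then $A_k\succ0$ and $v^{+T}x_k^+>0$ for all $k$, and*
$$u^+=\Phi u-\frac1\nu(Mp,\,f)+\frac\delta\nu\,O(\|u\|+r),\tag{16}$$
$$F^+=F+\frac1\nu\big(\Gamma(p)+\mathcal C(q)\big)+\frac\delta\nu\,O(\|u\|^2+r^2+rm),\tag{17}$$
*where the error in (17) is measured in $\|\cdot\|_+$.*

### B. Eigenvector tracking

We first show that all nodes follow the centralized iteration, whatever the local spectra are.

**Theorem IV.3.** *The hypotheses of Lemma IV.2 hold at every iteration, and $\sum_i\|u^{(i)}\|^2\le\nu/\gamma$.*

*Proof:* Consider an iteration at which these hypotheses hold. We compute the increments of three quadratic forms.

The first is
$$H(u)=\|p\|^2+\|q\|^2-\alpha\langle p,Sq\rangle.$$
Both $H(u)$ and $H(\Phi u)$ equal $\langle p,p'\rangle+\|q\|^2$, so $\Phi$ preserves $H$. Since $\Phi=I+O(\alpha)$, (16) gives
$$\nu(H^+-H)=-2\langle p,Mp\rangle-2\langle q,f\rangle+\delta\,O(\|u\|^2+r^2).\tag{18}$$

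The second is $\|F\|_+^2$. By (15) and (17),
$$\nu\big(\|F^+\|_+^2-\|F\|_+^2\big)=2\sum_kp_k^TG_kp_k+4\langle q,f\rangle+\delta\,O(\|u\|^2+r^2+rm^2).\tag{19}$$
When (18) and (19) are added, the indefinite terms $p_k^TG_kp_k$ cancel. This is the key step of the proof.

The third is $Z(u)=\langle p,S^\dagger q\rangle$. Because $q$ sums to zero,
$$Z(\Phi u)-Z(u)=\alpha\big(\|SS^\dagger p'\|^2-\|q\|^2\big).$$
Furthermore, $Z(u^+)-Z(\Phi u)=O\big(\sqrt\chi(\|u\|^2+r^2)/\nu\big)$. As $\nu\epsilon\alpha=1$, we obtain
$$\nu\epsilon(Z^+-Z)\le\|p\|^2-\|q\|^2+C\delta(\|u\|^2+r^2).\tag{20}$$

Now define
$$W=H+\|F\|_+^2+\gamma\epsilon Z.$$
For every state, $|W-m^2|\le\delta m^2/2$. We add (18), (19) and $\gamma$ times (20). Using $\bar G\succeq(\gamma-2h)I$ and $2\langle q,f\rangle\le\sqrt2\,rm^2$, we find
$$\nu(W^+-W)\le-\gamma\|u\|^2+(4h+\sqrt2\,r)m^2+C\delta(\|u\|^2+r^2+rm^2).$$
If $C\delta\le\gamma/4$ and $\delta\le1/10$, this yields
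$$W^+\le\Big(1+\frac{5h+2r}\nu\Big)W-\frac\gamma{2\nu}\|u\|^2+\frac\gamma\nu r^2.\tag{21}$$

Initially $p=0$, so $W^{(0)}\le\|E^{(0)}\|_+^2\le\rho^2-\lambda_N^2$, and the hypotheses of Lemma IV.2 hold. Suppose that they hold for all $i<n$. Iterating (21) and using (14) and (5), we get
$$W^{(n)}+\frac\gamma{2\nu}\sum_{i<n}\|u^{(i)}\|^2\le e^6\kappa^{1/2}c_0^{-8}\big(W^{(0)}+\gamma\lambda_N\big)\le\frac{e^6}{900}<\frac12.$$
Hence $m\le1$ at iteration $n$, and the sign condition follows from Lemma IV.2. Induction proves both claims. ∎

### C. Convergence of the averaged system

For the linear rate, we study the limit $\nu\to\infty$ in the slow time $t=i/\nu$. From here on, constants may depend on the data, the network, $v^{(0)}$ and $\mu$, but not on $\nu$.

Let $Q(t)$ solve $\dot Q=Q\mathcal K$ with $Q(0)=Q^{(0)}$, where $\bar b(t)$, $\mathcal K$ and $\bar G(t)$ are defined from $Q(t)$ as above. Its last column is proportional to $e^{-t\bar R}v^{(0)}$. Therefore $\|\bar b(t)\|\le Ce^{-\gamma t}$, the frame converges, and
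$$\|\bar G(t)-\bar G_\infty\|\le Ce^{-\gamma t}\qquad\text{for some }\bar G_\infty\succeq\gamma I.$$

Let $0=s_0<s_1<\cdots$ be the distinct eigenvalues of $S$, with spectral projectors $\Pi_l$. Let $\mathcal W$ be the space of tuples of $P$-vectors that sum to zero. Write $\mathcal G(F)$ for the block-diagonal operator with blocks $D_k-a_kI$. On $\mathcal W$, define the symmetric operator
$$\mathcal S(F)=\sum_{l\ge1}\Pi_l\,\mathcal G(F)\,\Pi_l.$$
The averaged system, for $z(t)\in\mathcal W$, is
$$\dot z=-\tfrac12\big(\bar G(t)+\mathcal S(F)\big)z,\qquad\dot F=\tfrac12\sum_{l\ge1}\Gamma(\Pi_lz),\tag{22}$$
with $z(0)=q^{(0)}$ and $F(0)=F^{(0)}$. The following lemma is proved in Appendix C.

**Lemma IV.4.** *Fix $t_0>0$ and let $n=\lfloor\nu t_0\rfloor$. As $\nu\to\infty$, we have $\|u^{(n)}\|\to\|z(t_0)\|$, $F^{(n)}\to F(t_0)$ and $\bar G^{(n)}\to\bar G(t_0)$.*

The next theorem shows that the multipliers almost always settle at values for which every averaged mode is strictly damped.

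**Theorem IV.5.** *Every solution of (22) exists for all $t\ge0$, with $z(t)\to0$ exponentially and $F(t)\to F_\infty$. For almost every initial value, the operator $\bar M=\bar G_\infty+\mathcal S(F_\infty)$ is positive definite on $\mathcal W$.*

*Proof:* By (15), for every constant zero-sum tuple $F^\circ$,
$$\frac d{dt}\big(\|z\|^2+\|F-F^\circ\|_+^2\big)=-\big\langle z,(\bar G(t)+\mathcal S(F^\circ))z\big\rangle.\tag{23}$$
Take $F^\circ=0$, and recall that $\bar G(t)\succeq\frac\gamma2I$ for large $t$. It follows that the solution is global and bounded, and that $\int_0^\infty\|z\|^2dt<\infty$. Since $\dot z$ is bounded, $z\to0$. Since $\dot F$ is integrable, $F$ converges.

*Exponential decay.* Put
$$J(t)=\int_t^\infty\|\bar Mz\|^2ds,\qquad\mathcal E(t)=\bar G(t)+\mathcal S(F(t))-\bar M.$$
As $\bar M$ is symmetric, $|\langle z,\bar Mz\rangle|\le C\|\bar Mz\|^2$, even if $\bar M$ is singular. Integrating (23) over $[t,\infty)$ with $F^\circ=F_\infty$ bounds $\|z(t)\|^2+\|F(t)-F_\infty\|_+^2$ by $C(J(t)+e^{-\gamma t})$. Since $J$ is nonincreasing,
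$$\|z(t)\|^2+\sup_{s\ge t}\|\mathcal E(s)\|^2\le C\big(J(t)+e^{-\gamma t}\big).\tag{24}$$
On the other hand,
$$\frac d{dt}\langle z,\bar Mz\rangle=-\langle\bar Mz,(\bar M+\mathcal E)z\rangle\le-\tfrac12\|\bar Mz\|^2+\tfrac12\|\mathcal E\|^2\|z\|^2.$$
We integrate this over $[t,\infty)$ and use (24), which gives
$$J(t)\le C\|\bar Mz(t)\|^2+C\big(J(t)+e^{-\gamma t}\big)\int_t^\infty\|z\|^2ds.$$
The last integral tends to zero. Hence $J\le-C\dot J+e^{-\gamma t}$ for large $t$, so $J$ decays exponentially. By (24), so does $z$.

*The exceptional set.* Consider a solution for which $\bar M$ is not positive definite. Choose a rational $\sigma>0$ such that $z(t)=o(e^{-\sigma t})$ and all positive eigenvalues of $\bar M/2$ exceed $3\sigma$. Let $\eta=\eta_0\sigma$, where $\eta_0\le1$ is a small constant fixed below.

From a fixed countable dense set of symmetric operators, choose $M'$ within $\eta/2$ of $\bar M/2$. Each eigenvalue of $M'$ is either at least $2\sigma$ or at most $\sigma/2$, and the second case occurs. For some integer $n$ and all $t\ge n$,
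$$\big\|\tfrac12\big(\bar G(t)+\mathcal S(F(t))\big)-M'\big\|\le\eta,\qquad\|z(t)\|\le\eta e^{-\sigma(t-n)}.\tag{25}$$
There are countably many triples $(\sigma,M',n)$, and the flow from time $0$ to time $n$ is a diffeomorphism onto its image. It thus suffices to show that, for each triple, the closed set of states at time $n$ whose solutions satisfy (25) is null.

Take two such solutions with the same $F(n)$. Assume that their values $z(n)$ have the same projection on the eigenspaces of $M'$ with eigenvalues at least $2\sigma$. Let
$$\omega=\sup_{t\ge n}e^{\sigma(t-n)}\|z(t)-z'(t)\|<\infty.$$
Integration of (22) gives $\|F(t)-F'(t)\|_+\le C\eta\omega/\sigma$, where $C$ is absolute by (10). Consequently,
$$\frac d{dt}(z-z')=-M'(z-z')+\varphi,\qquad\|\varphi(t)\|\le C\sigma(\eta_0+\eta_0^2)\,\omega\,e^{-\sigma(t-n)}.$$
For the eigenvalues at least $2\sigma$, we apply variation of constants forward from time $n$, where the difference vanishes. For those at most $\sigma/2$, we apply it backward from infinity, which is allowed because $z-z'=O(e^{-\sigma t})$. Together, these give $\omega\le C(\eta_0+\eta_0^2)\omega$. For small $\eta_0$, this forces $\omega=0$.

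The set therefore meets every translate of a fixed nontrivial subspace in at most one point. It is null by Fubini's theorem. ∎

### D. Proof of the main convergence theorem

*Proof of Theorem III.1(a):* Positive definiteness follows from Theorem IV.3 and Lemma IV.2. Since $v^Tx_k>0$,
$$\|x_k-v\|^2\le2\|V^Tx_k\|^2=2\epsilon^2\|p_k\|^2.$$
The bounds $m\le1$ and $\sum_i\|u^{(i)}\|^2\le\nu/\gamma$ give (7) after undoing the scaling by $\Lambda$. Thus $x_k^{(i)}-v^{(i)}\to0$. As $v^{(i)}\to x^*$ and (1) is smooth near $x^*$, we get $w_k^{(i)}\to w^*$. ∎

*Proof of Theorem III.1(b):* Before the scaling by $\Lambda$, the map from $(R_k-\bar R)_k$ to $(q^{(0)},F^{(0)})$ is a linear bijection. Scaling the data only rescales the variables and the time in (22), and (22) does not involve $\mu$. By Theorem IV.5, we may therefore assume that $\bar M\succ0$.

Let $M_\infty=\bar G_\infty+\mathcal G(F_\infty)$ and $B(u)=2\langle p,M_\infty p\rangle$. Consider the flow $\dot p=-Sq$, $\dot q=Sp$, along which
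$$p(t)=\Pi_0p+\sum_{l\ge1}\big(\cos(s_lt)\Pi_lp-\sin(s_lt)\Pi_lq\big).$$
Since $F_\infty$ sums to zero, $\Pi_0\mathcal G(F_\infty)\Pi_0=0$. With $p_\perp=p-\Pi_0p$, the time average of $B$ is therefore
$$\bar B(u)=2\langle\Pi_0p,\bar G_\infty\Pi_0p\rangle+\langle p_\perp,\bar Mp_\perp\rangle+\langle q,\bar Mq\rangle\ge\beta\|u\|^2$$
for some $\beta>0$.

Along this flow, $B-\bar B$ is a trigonometric polynomial without constant term. Its zero-mean antiderivative defines a quadratic form $Y(u)$, independent of $\nu$, whose derivative along the flow is $B-\bar B$. By (16) and $\nu\epsilon\alpha=1$,
$$\nu\epsilon(Y^+-Y)=B(u)-\bar B(u)+\delta\,O(\|u\|^2+r^2).$$
Put $\tilde H=H+\epsilon Y$, which lies between $\frac12\|u\|^2$ and $2\|u\|^2$ for large $\nu$. We add (18) and use $|\langle q,f\rangle|\le Cr\|u\|$. For large $\nu$, this shows that
$$\|M-M_\infty\|\le\frac\beta8\quad\Longrightarrow\quad\nu(\tilde H^+-\tilde H)\le-\frac\beta2\|u\|^2+Cr^2.\tag{26}$$
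Moreover, (13) and (17) give $\|M^+-M\|\le C(\|u\|^2+r)/\nu$.

Let $n=\lfloor\nu t_0\rfloor$, and suppose that the condition in (26) holds at iterations $n,\dots,i-1$. Summing the last two inequalities and using the decay of $r$ from Lemma IV.1, we obtain
$$\|M^{(i)}-M_\infty\|\le\|M^{(n)}-M_\infty\|+C\big(\|u^{(n)}\|^2+e^{-\gamma t_0/2}\big),$$
where $C$ does not depend on $t_0$, $\nu$ or $i$. By Theorem IV.5 and Lemma IV.4, the right-hand side is below $\beta/8$ if we choose first $t_0$ and then $\nu_1\le\nu$ large enough. By induction, the condition in (26) holds for all $i\ge n$. Hence
$$\tilde H^{(i+1)}\le\Big(1-\frac\beta{4\nu}\Big)\tilde H^{(i)}+\frac C\nu e^{-\gamma i/\nu}\qquad(i\ge n).$$
It follows that $\|u^{(i)}\|\le Ce^{-\sigma i/\nu}$ for some $\sigma>0$. The iterations $i<n$ are covered by enlarging $C$. Together with Lemma IV.1, this proves (8). ∎

**Remark II:** For $K=2$, both $\Gamma(\Pi_1z)$ and $\mathcal S(F)$ vanish, so $F$ is constant in (22) and the exceptional set is empty. Take $v^{(0)}=e_2$ and any data close to $R_1=\mathrm{diag}(1,2)$, $R_2=\mathrm{diag}(4,1)$. In the original units, the first block of $M_\infty$ is close to $-1$ and $\beta$ can be taken close to $1$. By the condition in (26), that block of $M^{(i)}$ eventually stays negative. For large $\nu$, node 1 thus converges to $x^*$ although it does not track its local minor eigenvector. This is why the argument of [1] cannot yield Theorem III.1.

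## V. Conclusions

We have shown that IPI-D-TLS reaches the exact TLS solution with any fixed step size, given a common admissible start and a sufficiently large diagonal loading. No assumption on the eigenvalues encountered during the run is needed, and the cost per iteration is unchanged. For almost all data and large loading, the convergence is linear. An explicit linear rate, a less conservative loading condition, and the case of failing links remain open.

## Appendix

### A. Proof of Lemma IV.1

Let $B$ be symmetric with $\|B\|\le3$, and let $x$ be a unit vector. Put $g=g(B,x)=Bx-(x^TBx)x$. Then
$$(\nu+x^TBx)(\nu I+B)^{-1}x=x-(\nu I+B)^{-1}g.$$
Since $g\perp x$, normalization gives
$$\frac{(\nu I+B)^{-1}x}{\|(\nu I+B)^{-1}x\|}=x-\frac g\nu+O\Big(\frac{\|g\|}{\nu^2}\Big).\tag{27}$$
In particular, $v^+-v=-V\bar b/\nu+O(r/\nu^2)$. The rotation from $v$ to $v^+$ equals $I+v^+v^T-vv^{+T}+O(\|v^+-v\|^2)$, which proves (13). The same expansion gives $h-h^+=2r^2/\nu+O(r^2/\nu^2)$, so
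$$h-h^+\ge r^2/\nu.\tag{28}$$
Summation proves the first bound in (14).

For a unit vector $y\perp v$, we have $y^T\bar Ry+v^T\bar Rv\ge\lambda_1+\lambda_2$. This gives $\bar G\succeq(\gamma-2h)I$. Next, $r\le\|(\bar R-\lambda_1I)v\|\le\sin\angle(v,x^*)$, and each iteration multiplies the tangent of this angle by at most $1-\gamma/(\nu+\lambda_2)$. This gives the decay of $r$.

With $A=\bar R+\nu I$, we have
$$\frac{x^{*T}v^+}{x^{*T}v}=\frac{\|Av^+\|}{\nu+\lambda_1}\ge1+\frac{h^+}{\nu+\lambda_1}.$$
Taking logarithms and summing yields
$$\sum_{i\ge0}h_i\le1+(\nu+1)\log(1/c_0).\tag{29}$$

It remains to bound $\sum_ir_i$. While $h_i>\gamma/2$, we use $r_i\le h_i+r_i^2/(4h_i)$. By (28), the sum of $r_i^2/(\nu h_i)$ over these indices is at most $1+\log(2\kappa)$.

When $h\le\gamma/2$, the inequality
$$0\le v^T(\bar R-\lambda_1I)(\bar R-\lambda_2I)v=r^2+h(h-\gamma)$$
gives $r^2\ge h\gamma/2$. Then (28) implies $r/\nu\le2\sqrt{2/\gamma}\,(\sqrt h-\sqrt{h^+})$, and these terms sum to at most $2$. Altogether,
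$$\frac1\nu\sum_ir_i\le\frac1\nu\sum_ih_i+\frac{1+\log(2\kappa)}4+2.$$
Combining this with (29), for $\nu\ge7$, proves (14). ∎

### B. Proof of Lemma IV.2

Put $B_k=\bar R+E_k$, $y_k=V^Tx_k=\epsilon p_k$ and $\Delta_k=x_k-v$. Since $\|E\|_+^2\le2m^2\le2$, we have $\|B_k\|\le3$, so $A_k\succ0$. The sign condition gives $\Delta_k=Vy_k+O(\|y_k\|^2)$. By (27), $\|\Delta_k^+\|=O(\epsilon+1/\nu)$, so the sign condition persists.

Expanding $g$ around $v$ gives
$$g(B_k,x_k)=V(\bar b+b_k)+(B_k-v^TB_kv\,I)\Delta_k-2(v^TB_k\Delta_k)v+O(\|y_k\|^2).$$
Let $\varrho_k=\|y_k\|^2+(r+\|b_k\|+\|y_k\|)/\nu$. We apply (27) to $x_k$ and to $v$ and subtract, which yields
$$V^T\Delta_k^+=y_k-\frac1\nu\big(b_k+(\bar G+G_k)y_k\big)+O(\varrho_k/\nu),\qquad v^T\Delta_k^+=O(\varrho_k).$$
By (13), $V^+=V+v\bar b^T/\nu+O(r/\nu^2)$. Hence $y_k^+=V^{+T}\Delta_k^+$ has the same expansion as $V^T\Delta_k^+$. Now
$$\varrho_k/\epsilon=\epsilon\|p_k\|^2+\alpha(r+\|b_k\|)+\|p_k\|/\nu,$$
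and the tuple of these numbers has norm $\delta\,O(\|u\|+r)$. Division by $\epsilon$ proves the first component of (16). In particular, $\|p^+-p\|\le C\alpha(\|u\|+r)$.

Next, (3) reads $E^+=E+\tau S^2(x_k^+x_k^{+T})_k$. We express both terms in the frame $Q^+$. By (13), the change of frame adds
$$\frac1\nu\begin{bmatrix}b_k\bar b^T+\bar bb_k^T&-G_k\bar b\\-(G_k\bar b)^T&-2b_k^T\bar b\end{bmatrix}$$
to the blocks of $E_k$ in (12). The remainder is one linear map of norm $O(r/\nu^2)$ applied at every node, so its $\|\cdot\|_+$ norm is $O(rm/\nu^2)$.

In the new frame, $x_k^+$ has coordinates $\big(\epsilon p_k^+,\sqrt{1-\epsilon^2\|p_k^+\|^2}\big)$. The second term therefore adds exactly $\Gamma(p^+)/\nu$ to $F$. It adds $\alpha S^2p^+$ to $b$, up to an error that is $O(\epsilon\|p^+\|^3/\nu)$ in $\|\cdot\|_+$ by (10). Finally,
$$\alpha Sp^+=\alpha Sp'+\frac\alpha\nu O(\|u\|+r),\qquad\|\Gamma(p^+)-\Gamma(p)\|_+\le C\alpha(\|u\|^2+r^2).$$
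This proves the second component of (16), and (17). ∎

### C. Proof of Lemma IV.4

As $\nu\to\infty$, we have $\alpha,\epsilon,\delta\to0$, and $m\le1$ by Theorem IV.3. Relation (13) is a consistent one-step scheme for $\dot Q=Q\mathcal K$. Thus $Q^{(i)}-Q(i/\nu)\to0$ uniformly for $i\le n$, and we may replace $\bar G^{(i)}$ and $\bar b^{(i)}$ by their values at time $i/\nu$.

Let $\mathrm j$ be the imaginary unit, and put
$$\Psi=2\arcsin(\alpha S/2),\qquad\zeta=e^{\mathrm j\Psi/2}q-\mathrm jp.$$
The identity $\mathrm j\alpha S=e^{\mathrm j\Psi/2}-e^{-\mathrm j\Psi/2}$ shows that $\Phi$ multiplies $\zeta$ by $e^{\mathrm j\Psi}$. Put $z_i=e^{-\mathrm ji\Psi}\zeta^{(i)}$. For a complex tuple $z$, define real tuples $\hat p_i(z)$ and $\hat q_i(z)$ by $\hat q_i-\mathrm j\hat p_i=e^{\mathrm ji\Psi}z$. Then $u^{(i)}=(\hat p_i(z_i),\hat q_i(z_i))+O(\alpha)$, and (16)–(17) become
$$z_{i+1}=z_i+\frac1\nu e^{-\mathrm ji\Psi}\big(\mathrm jM\hat p_i-f\big)+o(1/\nu),$$
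$$F^{(i+1)}=F^{(i)}+\frac1\nu\big(\Gamma(\hat p_i)+\mathcal C(\hat q_i)\big)+o(1/\nu),$$
uniformly for $i\le n$. The vector fields on the right are Lipschitz in $(z,F)$ on bounded sets, uniformly in $i$ and $\nu$. Also, $z_0\to q^{(0)}$.

We evaluate these fields on the solution of (22) at time $i/\nu$. With $\psi_l=2\arcsin(\alpha s_l/2)$,
$$\hat p_i=-\sum_{l\ge1}\sin(i\psi_l)\Pi_lz,\qquad\hat q_i=\sum_{l\ge1}\cos(i\psi_l)\Pi_lz.$$
Each field becomes a finite sum of terms $e^{\mathrm ji\psi}\varphi(i/\nu)$. Here $\varphi$ is continuously differentiable and independent of $\nu$, and $\psi$ has the form $\pm\psi_l$ or $\pm\psi_l\pm\psi_{l'}$.

Since $\Pi_0f=0$, the terms with $\psi=0$ are exactly the right-hand sides of (22). Every other $\psi$ has exact order $\alpha$. Summation by parts bounds the corresponding partial sums, multiplied by $1/\nu$, by $C/(\nu\alpha)=C\epsilon$.

The sampled solution of (22) thus satisfies the summed recursion up to a uniform $o(1)$ error. The discrete Gronwall inequality gives $z_n\to z(t_0)$ and $F^{(n)}\to F(t_0)$. Since $\|u^{(n)}\|=\|z_n\|+O(\alpha)$, the lemma follows. ∎

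### D. Proof of Theorem III.2

We use the original units. The argument refines the subgradient distance estimate used in [1], [2]. We need the Davis–Kahan theorem in the form of [14]: if the smallest eigenvalue of a symmetric matrix $A$ has gap $g$, then minor eigenvectors of $A$ and of a symmetric $A'$ satisfy $\sin\angle\le2\|A-A'\|/g$.

The sum of the $A_k^{(i)}$ is constant, so their eigenvalues lie in $[\xi_1,\xi_2]$ with $\xi_2=K(\lambda_N+\nu)$. For $i\ge i_0$, let $y_k^{(i)}$ be the minor eigenvector of $A_k^{(i)}$, and put
$$t_i^2=\sum_k\tan^2\angle(x_k^{(i+1)},y_k^{(i)}),\qquad s_i^2=\sum_k\sin^2\angle(x_k^{(i+1)},x^*).$$
Step (2) multiplies the tangent of the angle to $y_k^{(i)}$ by at most $\beta=1-\kappa_1/\xi_2$. Step (3) changes the tuple $A$ by at most $\sqrt2\,\ell\mu_is_i$, so it rotates the $y_k^{(i)}$ by $O(\mu_is_i)$. For small $\bar\mu$, the angles $\angle(x_k^{(i)},y_k^{(i)})$ thus remain at most $\theta$, and $t_{i+1}\le\beta t_i+C\mu_is_i$. Hence
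$$t_{i+1}^2\le\beta t_i^2+C\mu_i^2s_i^2.\tag{30}$$

Let $g=\min(\gamma,\kappa_1/2)$. Let $\Omega_g$ be the closed set of symmetric tuples $A^*$ with sum $K(\bar R+\nu I)$ for which $x^*$ is a minor eigenvector of every $A_k^*$, with gap at least $g$. It contains the tuple with all entries $\bar R+\nu I$. Let $d_i$ be the distance from $A^{(i)}$ to $\Omega_g$ in $\|\cdot\|_+$, attained at $A^*$. With $x_k=x_k^{(i+1)}$,
$$\sum_kx_k^TA_k^{(i)}x_k\le\sum_kx^{*T}A_k^{(i)}x^*+\xi_2t_i^2,\qquad\sum_kx_k^TA_k^*x_k\ge\sum_kx^{*T}A_k^*x^*+gs_i^2.$$
The two sums involving $x^*$ are equal. By (3) and (10),
$$d_{i+1}^2\le d_i^2+2\ell\mu_i(\xi_2t_i^2-gs_i^2)+C\mu_i^2s_i^2.$$
Adding (30), we find that $W_i=d_i^2+t_i^2$ satisfies, for small $\bar\mu$,
$$W_{i+1}\le W_i-\ell g\mu_is_i^2-\tfrac12(1-\beta)t_i^2.\tag{31}$$

We claim that $d_i\le C(s_i+t_i)$. Since $\sin\angle(y_k^{(i)},x^*)\le s_i+t_i$, the blocks of $A_k^{(i)}$ that couple $x^*$ to its orthogonal complement are $O(s_i+t_i)$. Moreover, $x^{*T}A_k^{(i)}x^*$ is within $O(s_i+t_i)$ of the smallest eigenvalue. Deleting these blocks preserves the sum over the nodes. If $s_i+t_i$ is below a fixed threshold, Weyl's inequality and Assumption 3 show that the resulting tuple lies in $\Omega_g$. Above that threshold, the claim follows because $d_i$ is bounded.

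By (31) and the claim, $W_{i+1}\le(1-2\sigma\mu_i)W_i$ for some $\sigma>0$. Finally, the Davis–Kahan theorem applied to $A_k^*$ and $A_k^{(i)}$ gives $s_i\le C(d_i+t_i)$. This proves (9), and Assumption 1 gives convergence. ∎

## References

[1] A. Bertrand and M. Moonen, "Low-complexity distributed total least squares estimation in ad hoc sensor networks," *IEEE Trans. Signal Processing*, vol. 60, 2012.

[2] A. Bertrand and M. Moonen, "Consensus-based distributed total least squares estimation in ad hoc wireless sensor networks," *IEEE Trans. Signal Processing*, vol. 59, no. 5, pp. 2320–2330, 2011.

[3] I. Markovsky and S. Van Huffel, "Overview of total least-squares methods," *Signal Processing*, vol. 87, no. 10, pp. 2283–2302, 2007.

[4] R. López-Valcarce, S. S. Pereira, and A. Pagès-Zamora, "Distributed total least squares estimation over networks," in *Proc. ICASSP*, 2014, pp. 7580–7584.

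[5] C. Gratton, N. K. D. Venkategowda, R. Arablouei, and S. Werner, "Consensus-based distributed total least-squares estimation using parametric semidefinite programming," in *Proc. ICASSP*, 2019.

[6] H. Ye and T. Zhang, "DeEPCA: Decentralized exact PCA with linear convergence rate," *J. Machine Learning Research*, vol. 22, 2021.

[7] P. Aguié, M. Even, and L. Massoulié, "Improved analysis of the accelerated noisy power method with applications to decentralized PCA," arXiv:2602.03682, 2026.

[8] A. Gang and W. U. Bajwa, "FAST-PCA: A fast and exact algorithm for distributed principal component analysis," *IEEE Trans. Signal Processing*, vol. 70, 2022.

[9] J. Wu, Z. Deng, J. Hu, W. Su, and Z. Wen, "Riemannian EXTRA: Communication-efficient decentralized optimization over compact submanifolds with data heterogeneity," arXiv:2505.15537, 2025.

[10] K. S. Narendra and A. M. Annaswamy, *Stable Adaptive Systems*. Prentice-Hall, 1989.

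[11] E. Hairer, C. Lubich, and G. Wanner, *Geometric Numerical Integration*, 2nd ed. Springer, 2006.

[12] J. A. Sanders, F. Verhulst, and J. Murdock, *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed. Springer, 2007.

[13] E. A. Coddington and N. Levinson, *Theory of Ordinary Differential Equations*. McGraw-Hill, 1955.

[14] Y. Yu, T. Wang, and R. J. Samworth, "A useful variant of the Davis–Kahan theorem for statisticians," *Biometrika*, vol. 102, no. 2, pp. 315–323, 2015.
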